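# A Converse to the Vertex Theorem for Constraint Libraries: Convexity after Rescaling, Away from Logic Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

A plant with convex constraints is feasible over a box of uncertain parameters whenever it is feasible at the vertices. This paper proves a converse for libraries of arbitrary closed constraints on scalar variables that may be interconnected freely. Suppose the vertex test is valid for every plant built from the library. Then continuous increasing changes of scale make all the constraints convex at once, away from a closed set of values at which the library admits an operation that behaves like an AND or an OR gate. No differentiability or linear structure is assumed.

The exceptional set is empty if each type of variable is subject to three simple trade-offs that are continuous and strictly monotone, with adjustable right-hand sides and nonzero partial derivatives almost everywhere. For such a library the vertex test is valid if and only if the library is convex after rescaling. If it is not, there is a box for which no finite set of test points works, and the feasibility test is $\Pi_2^p$-hard.

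## Scope

Halemane and Grossmann (1982) expressed feasibility under uncertainty as a max-min-max constraint, and proved that for convex constraints it can be checked at the vertices of the parameter box. This turns an infinite design problem into a multiperiod one. They noted that convexity is only a sufficient condition, and that nonconvex plants can also have vertex critical points.

For one particular plant this may happen by accident. The value of convexity is that it is checked unit by unit and then survives every interconnection. This paper asks which other collections of unit models carry the same guarantee.

## Conclusions and Significance

The following results hold for libraries of closed constraints on scalar variables.

1. Validity of the vertex test for all plants forces convexity in suitable scales, except at gate points (Theorem 1). The proof constructs the scales, which can be arbitrary homeomorphisms.
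2. Trade-offs of the kind described in the abstract exclude gate points. For libraries containing them, convexity after rescaling is necessary and sufficient for the vertex test (Theorem 2).
3. If such a library fails the vertex test, no other finite set of points chosen in advance can replace the vertices, and the feasibility test is $\Pi_2^p$-hard (Theorem 2).
4. The exception for gates cannot be dropped (Example 2).

## Introduction

Several sufficient conditions for vertex critical points are known. Grossmann and Sargent (1978) relied on monotonicity, and Halemane and Grossmann (1982) on joint convexity. Swaney and Grossmann (1985) weakened the latter to a form of quasi-convexity. Grossmann and Floudas (1987) gave methods that avoid the vertex assumption.

Rescaling each variable maps boxes to boxes, so the vertex theorem also holds for constraints that become convex after rescaling. Geometric programming is the familiar case, and Ben-Tal (1977) studied the general notion. Fatkhullin et al. (2025) showed that optimization becomes NP-hard if different functions may be convexified by different transformations.

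Results on the necessity of convexity have started from a given additive structure. Debreu and Koopmans (1982) derived convexity from quasi-convexity of separable sums. Bodirsky, Jonsson and von Oertzen (2012) and Miltzow and Schmiermann (2021) proved hardness for nonconvex constraint languages that contain $x+y=z$. When linear equations are available, the converse of the vertex theorem is easy: one parametrizes a segment that leaves a nonconvex constraint. The difficulty in general is that the linear structure must be found. Aczél (1948) obtained such a structure from a mean satisfying the bisymmetry identity, but here no mean or identity is given. We know of no earlier converse in this generality.

The proof uses operations that preserve constraints, as in constraint satisfaction theory (Jeavons, Cohen and Gyssens, 1997). The concentrator argument of Kalton and Roberts (1983) is adapted to produce a differentiable structure. The rank-one theorem of Alberti (1993) then controls the curvature concentrated on sets of measure zero.

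## Mathematical Formulation

There are finitely many *types* of scalar variable, such as flowrate or temperature. Each type takes values in an open interval. A *constraint* is a relatively closed subset of a finite product of these intervals. It may represent equations, inequalities or disjunctions. A *library* $\mathcal L$ is any set of constraints.

A *plant* consists of finitely many typed variables, a compact interval of allowed values for each, and finitely many requirements

$$(x_{i_1},\dots,x_{i_k})\in R,\qquad R\in\mathcal L. \tag{1}$$

Types must match, and variables may be repeated. A range may be a single point, which is how a fixed design enters. The solution set $S$ of a plant is compact.

Designate some variables as parameters $\theta$, and denote the others by $z$. The plant is feasible over a box $T$ if

$$\forall\theta\in T\ \ \exists z:\ (\theta,z)\in S. \tag{2}$$

The library has the *vertex property* if, for every plant, choice of parameters and box, (2) follows from feasibility at the vertices of $T$.

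A *scale* is a continuous strictly increasing real function on an interval. The library is *convexifiable* if there is one scale per type under which every constraint has a convex image. Solution sets and their projections are then convex in these scales, so the vertex property holds.

A *rule* with $m$ arguments assigns to each type a function $f(x_1,\dots,x_m)$ such that:

- $f$ is nondecreasing in each argument;
- $f(x,\dots,x)=x$;
- applied coordinatewise to any $m$ points of a constraint in $\mathcal L$, it gives a point of that constraint.

Rules are closed under composition and substitution of arguments. Their values lie between the smallest and largest argument. By Tychonoff's theorem, the rules with $m$ arguments form a compact set under pointwise convergence.

For a convex library, weighted averages are rules, and the effects of their arguments add. A gate is a complete failure of this additivity. Let $a\ne b$ be values of one type.

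The pair $(a,b)$ is an *AND gate* if some rule $h$ satisfies

$$h(a,b,a)=h(a,a,b)=a\ne h(a,b,b). \tag{3}$$

It is an *OR gate* if some rule $h$ satisfies $h(a,b,b)\neq a$ and, for all types and all $x,y$,

$$h(x,y,x)=h(x,x,y)=h(x,y,y). \tag{4}$$

The median is an example of (3), and the maximum and minimum are examples of (4). A value is a *gate point* if each of its neighborhoods contains a gate of either kind. The gate points form a closed set. The components of its complement, within each type, are called *free intervals*.

## The Converse Theorem

**Theorem 1.** *Let $\mathcal L$ have the vertex property. There is a scale on each free interval such that every constraint of $\mathcal L$, restricted to any product of free intervals, is convex in these scales. In particular, a library without gate points has the vertex property if and only if it is convexifiable.*

The proof occupies the next three sections. It uses the following known facts. A function is called DC if it is locally a difference of convex functions.

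- **(F1)** Let $\nu$ be a signed Radon measure on an interval. For $\nu^+$-almost every $a$, one has $\nu^+(U)>0$ and $\nu^-(U)/\nu^+(U)\to0$ as open intervals $U\ni a$ shrink to $a$. This is differentiation of measures on the line.
- **(F2)** Compositions of DC maps are DC (Hartman, 1959).
- **(F3)** The distributional Hessian of a DC function is a matrix of Radon measures. The function has a second-order Taylor expansion almost everywhere, whose Hessian is the density of the absolutely continuous part (Alexandrov's theorem; Evans and Gariepy, 1992).
- **(F4)** The singular part of the derivative of a vector function of bounded variation has a density of rank one with respect to its total variation (Alberti, 1993).
- **(F5)** A closed, connected, locally convex subset of $\mathbb R^k$ is convex (Tietze, 1928; Nakajima, 1928).

## From Vertices to a Symmetric Rule

**Property 1.** *Every solution set is connected or empty. This remains true if comparisons $x_i\le x_j$ between variables of the same type are added.*

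*Proof.* By the vertex property with one parameter, the projection of $S$ on any variable is an interval. Its fibers are solution sets with that variable fixed. A compact set that maps continuously onto an interval with connected fibers is connected. Induction on the number of unfixed variables proves the first claim.

For the second, use induction on the number of comparisons. The set $S\cap\{x_i=x_j\}$ is connected or empty, because it arises by merging two variables. Thus the closed sets $S\cap\{x_i\le x_j\}$ and $S\cap\{x_i\ge x_j\}$ have a connected union and a connected or empty intersection. Each is therefore connected or empty. ∎

**Property 2.** *There is a rule $g$ with $g(x,y)=g(y,x)$.*

*Proof.* For each ordered pair of values of one type, introduce a variable $X_{ab}$ ranging between $a$ and $b$. Impose

$$(X_{a_ib_i})_i\in R\quad(R\in\mathcal L,\ a,b\in R),\qquad X_{ab}\le X_{a'b'}\quad(a\le a',\ b\le b').$$

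Take a finite subsystem invariant under the simultaneous exchange $X_{ab}\leftrightarrow X_{ba}$. It has the solution $X_{ab}=a$.

For a given pair, the exchange reverses the sign of $X_{ab}-X_{ba}$. By Property 1 this difference vanishes at some solution. Adding $X_{ab}=X_{ba}$ therefore leaves a solvable invariant system, and we can repeat this for each pair. By compactness, the whole system has a symmetric solution. Put $g(a,b)=X_{ab}$. ∎

## Enclosing the Rule between Two Means

Let $g_n$ be the composition of $g$ along a complete binary tree with $2^n$ leaves. For a pair $(a,b)$, a rule $f$ and a set $B$ of its arguments, define the *influence*

$$I_f(B)=\bigl|f(b\text{ on }B,\ a\text{ elsewhere})-a\bigr|.$$

It is nondecreasing in $B$.

**Property 3.** *Suppose $(a,b)$ is not a gate. For every $\varepsilon>0$ there is $\beta>0$ such that, for all $n$, $|B|\le\beta2^n$ implies $I_{g_n}(B)<\varepsilon$.*

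*Proof.* Disjoint sets $B,B'$ of arguments of a rule $f$ define a rule

$$h(x_0,x,y)=f(x\text{ on }B,\ y\text{ on }B',\ x_0\text{ elsewhere}). \tag{5}$$

*Step 1. There is $\delta>0$ such that, for any rule, if a union of three sets has influence at least $\varepsilon$, then one of them has influence at least $\delta$.*

It suffices to prove this for two sets and apply it twice. By monotonicity the two sets may be taken disjoint. If no $\delta$ worked, a cluster point of the rules (5) would satisfy (3).

*Step 2. There is an integer $K$ such that no rule has $K$ disjoint sets of influence at least $\delta$.*

Suppose otherwise. Fix $\eta>0$ and a finite list of pairs of values, of any types. Let $\Sigma(B)$ be the sum of the influences of $B$ for these pairs. It has an upper bound $\Sigma_0$ independent of the rule.

Choose $j>\Sigma_0/\eta$ and a rule with $2^j$ disjoint sets of influence at least $\delta$. Merge these sets along a binary tree. At some node,

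$$\Sigma(B\cup B')\le\min\{\Sigma(B),\Sigma(B')\}+\eta,$$

since otherwise $\Sigma$ would drop by more than $j\eta$ along a path from the root. For this node, (5) satisfies (4) within $\eta$ on the listed pairs, and $|h(a,b,b)-a|\ge\delta$. Compactness now gives an OR gate at $(a,b)$, a contradiction.

*Step 3.* This step follows Kalton and Roberts (1983). Put $\beta=1/(3e^2K^2)$, and suppose that $|B|\le\beta2^n$ and $I_{g_n}(B)\ge\varepsilon$.

List the images of $B$ under all automorphisms of the tree, repeating the list $K$ times, as $B_1,\dots,B_m$. They have equal influence because $g$ is symmetric. The automorphisms act transitively on leaves, so each leaf lies in at most $\beta m$ of these sets.

Give each index $i$ three independent uniformly random labels from a set of size $q=m/K$. The probability that some $j\le\beta m$ indices together receive fewer than $j$ labels is at most

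$$\sum_{1\le j\le\beta m}\binom mj\binom qj\left(\frac jq\right)^{3j}
\le\sum_{1\le j\le\beta m}\left(\frac{e^2K^2j}{m}\right)^j<1.$$

Fix a labeling for which this does not occur. By Hall's theorem, for each leaf we can assign distinct labels to the sets containing it, each chosen from that set's own labels.

This splits each $B_i$ into at most three pieces, and pieces with the same label are disjoint. By Step 1, each $B_i$ has a piece of influence at least $\delta$. Some label carries at least $m/q=K$ such pieces, contradicting Step 2. ∎

**Property 4.** *If $[a_0,b_0]$ contains no gate, there are scales $\varphi,\psi$ on its interior with*

$$\varphi(g(x,y))\le\frac{\varphi(x)+\varphi(y)}2,\qquad
\psi(g(x,y))\ge\frac{\psi(x)+\psi(y)}2. \tag{6}$$

*Proof.* On $[a_0,b_0]$ define

$$\varphi(x)=\inf\bigl\{2^{-n}|B|:\ g_n(b_0\text{ on }B,\ a_0\text{ elsewhere})\ge x\bigr\}.$$

This function is nondecreasing, takes values in $[0,1]$, and vanishes at $a_0$. By Property 3 it is positive elsewhere. Duplicating every leaf changes neither the value of a tree nor the density of $B$. Two trees can thus be brought to equal depth and joined, which gives the first inequality in (6).

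Let $x<y$. Evaluate $g_j$ with $a_0$ at one leaf and $y$ at the others. By Property 3 the value is at least $x$ for large $j$. Hence $\varphi(x)\le(1-2^{-j})\varphi(y)<\varphi(y)$.

The same construction with the order reversed, followed by a change of sign, gives a strictly increasing $\psi$ satisfying (6).

To prove continuity at an interior point $x$, let $y_j(x)$ be the value of $g_j$ with $b_0$ at one leaf and $x$ at the others. Then

$$\varphi(y_j(x))\le\varphi(x)+2^{-j},\qquad
\psi(y_j(x))\ge(1-2^{-j})\psi(x)+2^{-j}\psi(b_0).$$

The second inequality gives $y_j(x)>x$, so the first makes $\varphi$ right-continuous. Symmetrically, $\psi$ is left-continuous.

It follows that $y_j(x')>x$ for $x'<x$ sufficiently close to $x$. Then $\varphi(x)\le\varphi(x')+2^{-j}$, so $\varphi$ is also left-continuous. The argument for $\psi$ is symmetric. ∎

## Construction of the Scale

Call a scale $\sigma$ *regular* if it is locally Lipschitz and $\log\sigma'$ has locally bounded variation. Regular scales are locally bi-Lipschitz and DC, and are closed under composition and inversion. Write

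$$[\sigma]=d\log\sigma',\qquad
m_\sigma(x,y)=\sigma^{-1}\!\left(\frac{\sigma(x)+\sigma(y)}2\right).$$

The measure $[\sigma]$ determines $\sigma$ up to an increasing affine map.

A *chart* is an open interval with a symmetric nondecreasing function $g$ and regular scales $\sigma_0,\sigma_1$ such that

$$m_{\sigma_0}\le g\le m_{\sigma_1},\qquad
\mu=[\sigma_1]-[\sigma_0]\ \text{is positive with full support}. \tag{7}$$

Property 4 gives a chart around every value that is not a gate point. Indeed, use $\psi$ as the coordinate. By (6), $\varphi\circ\psi^{-1}$ is convex. Take $\sigma_0$ to be the identity and $\sigma_1=\exp(\varphi\circ\psi^{-1})$.

Fix countably many charts covering the free intervals. The singular and absolutely continuous parts of the required measure $[s]$ are chosen separately.

**The singular part.** For real $\lambda$, define $\sigma_\lambda$ by $[\sigma_\lambda]=[\sigma_0]+\lambda\mu$. For $x\neq y$, the mean $m_{\sigma_\lambda}(x,y)$ is strictly increasing in $\lambda$.

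A sequence of pairs $x_n<a<y_n$ *straddles* $a$ if $y_n-x_n\to0$ and $(y_n-a)/(a-x_n)$ stays between two positive constants. Define

$$\lambda^+(a)=\sup\{\lambda:\ g\ge m_{\sigma_\lambda}\text{ along some sequence straddling }a\},$$

$$\lambda^-(a)=\inf\{\lambda:\ g\le m_{\sigma_\lambda}\text{ along some sequence straddling }a\}.$$

Both lie in $[0,1]$. They are Borel functions, because the existence of one pair satisfying the inequality, with strict bounds on its length and ratio, is an open condition on $a$. Define a scale $\bar s$ by

$$[\bar s]=[\sigma_0]+\tfrac12(\lambda^++\lambda^-)\mu. \tag{8}$$

**The absolutely continuous part.** Put

$$\gamma(x,y)=\frac{8}{(y-x)^2}\left(g(x,y)-\frac{x+y}2\right).$$

This is Lebesgue measurable because $g$ is monotone. Let $\mathbb E_n$ denote the average over $t_1,t_2>0$ with $e^{-2n}\le t_1+t_2\le e^{-n}$, under the probability measure

$$\frac{dt_1\,dt_2}{n(t_1+t_2)^2}. \tag{9}$$

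Set $\Gamma_n(a)=\mathbb E_n\,\gamma(a-t_1,a+t_2)$, or zero if $[a-e^{-n},a+e^{-n}]$ is not inside the chart.

For almost every $a$, Taylor expansion of (7) shows that $\gamma(x,y)$ lies between $\sigma_0''/\sigma_0'$ and $\sigma_1''/\sigma_1'$ at $a$, up to $o(1)$, as $x<a<y$ tend to $a$. Thus $W=1+\sup_n|\Gamma_n|$ is finite almost everywhere.

Give the disjoint union of the charts a finite measure equivalent to Lebesgue measure. The functions $\Gamma_n/W$ are bounded in its $L^2$ space. By weak compactness and Mazur's lemma, suitable convex combinations of the tails of $(\Gamma_n)$ converge almost everywhere to a function $\Gamma$. The coefficients are the same for all charts, and the bounds above make $\Gamma$ locally integrable.

Finally define $s$ by

$$[s]=\Gamma(x)\,dx+[\bar s]^{\rm sing}. \tag{10}$$

The construction commutes with reflection of an axis. Reflection replaces $\sigma_\lambda(x)$ by $-\sigma_{1-\lambda}(-x)$, the functions $\lambda^\pm(x)$ by $1-\lambda^\mp(-x)$, and $\Gamma(x)$ by $-\Gamma(-x)$.

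**Property 5.** *Let $\sigma,\tau$ be regular scales. For almost every $a$ with respect to $([\tau]-[\sigma])^+$, one has $m_\tau>m_\sigma$ eventually along every sequence straddling $a$.*

*Proof.* The measure $\nu=d(\tau'/\sigma')$ equals $[\tau]-[\sigma]$ times a positive density. The inequality $m_\tau(x,y)>m_\sigma(x,y)$ is equivalent to $\int_{(x,y)}A\,d\nu>0$, where

$$A(t)=\min\{\sigma(t)-\sigma(x),\ \sigma(y)-\sigma(t)\}.$$

Along a straddling sequence, $A(a)\ge c\max A$ for some $c>0$. With $A_1=\min\{A,A(a)\}$,

$$\int A\,d\nu\ge\int A_1\,d\nu^+-c^{-1}\int A_1\,d\nu^-.$$

The nonempty strict superlevel sets of $A_1$ are open intervals containing $a$. By (F1), the right side is eventually positive. ∎

In the next two properties, a hat marks the objects of the chart in which the function takes its values.

**Property 6.** *Let $f$ be a nondecreasing map from an open interval in one chart into another, with*

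$$f(g(x,y))\ge\hat g(f(x),f(y)). \tag{11}$$

*Then $\hat{\bar s}\circ f\circ\bar s^{-1}$ is concave.*

*Proof.* By (7) and (11), the monotone function $\hat\sigma_0\circ f\circ\sigma_1^{-1}$ is midpoint concave, hence concave. Therefore $f$ is continuous, is a regular scale on an initial subinterval, and is constant afterward. Either part may be empty, and it suffices to treat the first.

Let $\rho$ be the pullback of $\hat\mu$ by $f$, and put $\omega=[\hat\sigma_0\circ f]-[\sigma_0]$. We claim that, for each choice of sign,

$$\omega+(\hat\lambda^\pm\circ f)\rho-\lambda^\pm\mu\le0. \tag{12}$$

Suppose this fails, and take densities with respect to $|\omega|+\rho+\mu$. There are rationals $\alpha,\beta$ and a set of positive measure on which

$$\alpha<\hat\lambda^\pm\circ f,\qquad\beta>\lambda^\pm,$$

and $\omega+\alpha\rho-\beta\mu$ has positive density. By Property 5, at some point $a$ of this set,

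$$m_{\hat\sigma_\alpha\circ f}>m_{\sigma_\beta}$$

eventually along every straddling sequence.

Put $g^*(x,y)=f^{-1}\hat g(f(x),f(y))$, so that $g^*\le g$. Both $f$ and $f^{-1}$ preserve straddling sequences.

For the upper sign, some sequence has $g^*\ge m_{\hat\sigma_\alpha\circ f}$. Along it $g>m_{\sigma_\beta}$ eventually, contradicting $\beta>\lambda^+(a)$.

For the lower sign, some sequence has $g\le m_{\sigma_\beta}$. Along it $g^*<m_{\hat\sigma_\alpha\circ f}$ eventually, contradicting $\alpha<\hat\lambda^-(f(a))$.

Averaging the two inequalities (12) gives $[\hat{\bar s}\circ f]\le[\bar s]$, which is the required concavity. ∎

**Property 7.** *Let $F$ be a nondecreasing map from an open box in a product of charts into a chart. If $F$ satisfies (11), with $g$ applied coordinatewise, then $\tilde F=\hat s\circ F\circ s^{-1}$ is concave.*

*Proof.* As before, $G=\hat\sigma_0\circ F\circ\sigma_1^{-1}$ is concave. By (F2), both $F$ and $\tilde F$ are DC. We show that both parts of the Hessian of $\tilde F$ are negative semidefinite.

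*Singular part.* The restriction $f$ of $F$ to a coordinate line satisfies (11). The corresponding restriction of $\tilde F$ has, at $s(x)$, the derivative

$$\frac{\hat s'}{\hat{\bar s}{}'}(f(x))\ \cdot\ \frac{(\hat{\bar s}\circ f)'}{\bar s'}(x)\ \cdot\ \frac{\bar s'}{s'}(x).$$

The middle factor is nonincreasing by Property 6. The outer factors are positive and locally absolutely continuous, by (10) and because $f$ is monotone and locally Lipschitz. Hence the second derivative along every coordinate line has a nonpositive singular part.

By Fubini's theorem, the singular part of the Hessian has a nonpositive diagonal. Its density is symmetric, and has rank one by (F4). Such a matrix is negative semidefinite.

*Absolutely continuous part.* Consider a point $a$ at which $F$ has a second-order expansion. If $\nabla F(a)=0$, then $G$ and hence $\tilde F$ attain a maximum at the corresponding points. The Hessian of $\tilde F$ there, when it exists, is negative semidefinite.

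Suppose $\nabla F(a)\ne0$. The gradient of a locally Lipschitz function vanishes almost everywhere on the preimage of a null set. After discarding a null set, we may therefore assume the following at every $a_i$ and at $F(a)$: the bounds on $\gamma$ hold, the combinations defining $\Gamma$ converge, and $s$ has a second-order expansion with $s''/s'=\Gamma$.

Take $v$ with all $v_i\ne0$ and $\nabla F(a)\cdot v\ne0$. Put $x=a-t_1v$ and $y=a+t_2v$. Expand (11) and divide by $(t_1+t_2)^2/8$. With derivatives evaluated at $a$, this gives

$$v^T\nabla^2F\,v+(\nabla F\cdot v)^2\,\hat\gamma(F(x),F(y))
-\sum_i\partial_iF\,v_i^2\,\gamma_i(x_i,y_i)\le o(1). \tag{13}$$

Apply $\mathbb E_n$. The density in (9) is invariant under dilation, and a fixed dilation changes its domain by mass $O(1/n)$. So the average of $\gamma_i(x_i,y_i)$ is $\Gamma_{i,n}(a_i)+o(1)$.

The function $t\mapsto F(a+tv)$ is DC and differentiable at zero. Its derivative thus tends to $\nabla F\cdot v\ne0$ as $t\to0$. The change of variables to $(F(x),F(y))$ is consequently a dilation, possibly with a reflection, up to a relative error $o(1)$ in both position and Jacobian. The average of $\hat\gamma(F(x),F(y))$ is therefore $\hat\Gamma_n(F(a))+o(1)$.

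Passing to the common convex combinations yields

$$v^T\nabla^2F\,v+(\nabla F\cdot v)^2\,\hat\Gamma(F(a))
-\sum_i\partial_iF\,v_i^2\,\Gamma_i(a_i)\le0. \tag{14}$$

A curve that is straight in the scales $s$ and has velocity $v$ at $a$ has acceleration $-\Gamma_i(a_i)v_i^2$ in coordinate $i$. Thus the left side of (14), multiplied by $\hat s'(F(a))>0$, is the second derivative of $\tilde F$ along that curve. The permitted $v$ are dense, so the pointwise Hessian is negative semidefinite.

By (F3), the whole distributional Hessian is negative semidefinite, and $\tilde F$ is concave. ∎

**Property 8.** *Let $Q$ be a compact box in a product of charts. Let $S$ be a nonempty compact subset of its interior, closed under $g$. For each sign vector $\epsilon$, the set*

$$H_\epsilon=\{y\in Q:\ \text{for some }x\in S,\ \epsilon_i(y_i-x_i)\ge0\text{ for all }i\}$$

*is convex in the scales $s$.*

*Proof.* Use induction on the dimension, the case of dimension one being clear. After reflections, assume that the last sign is negative and the others positive.

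By monotonicity, $H_\epsilon$ is closed under $g$. It is the part of $Q$ below the graph of a nondecreasing function $F$ that satisfies (11). The domain $D$ of $F$ is the corresponding set for the projection of $S$, so it is convex in the scales $s$ by induction. By Property 7, $\tilde F$ is concave on the interior of $s(D)$. The interior of $H_\epsilon$ is therefore convex in these scales.

By (7), $H_\epsilon$ is also convex when $\sigma_0$ is used for the last coordinate and $\sigma_1$ for the others. Since it has interior points, it is the closure of its interior. This proves the claim. ∎

*Proof of Theorem 1.* Let $S$ be a nonempty solution set, possibly with comparisons, that lies in a product of charts. It is closed under $g$. We claim that $S=\bigcap_\epsilon H_\epsilon$.

If $y$ lies in the intersection, then $S$ meets every closed orthant at $y$. Fix the signs of all coordinates but the first. The corresponding part of $S$ is connected by Property 1, and has points with $x_1\le y_1$ and with $x_1\ge y_1$. So it has a point with $x_1=y_1$. The slice $S\cap\{x_1=y_1\}$ thus meets all orthants in the remaining coordinates. Repeating the argument gives $y\in S$.

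By Property 8, $S$ is convex in the chart scales. Apply this to the diagonal $x_1=x_2$ over compact intervals in the overlap of two charts. It shows that their scales differ by an increasing affine map. The chart scales therefore join into one scale on each free interval.

Finally, intersect a constraint with any compact box in a product of free intervals. The result is compact, connected or empty by Property 1, and locally convex in these scales. It is convex by (F5). Any two points of the product lie in such a box. QED.

## Libraries with Trade-offs

Say that $\mathcal L$ *has trade-offs* if, for each type, it contains all sublevel sets of three continuous functions of variables of that type:

- a function $u(x,y)$, strictly increasing in both variables;
- a function $v(x,y)$, strictly decreasing in both variables;
- a function $w(x,y,z)$, strictly monotone in each variable, in any fixed directions.

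Each function is assumed differentiable, with nonzero partial derivatives, almost everywhere. The other constraints of $\mathcal L$ remain arbitrary.

**Theorem 2.** *A library with trade-offs has no gate points. It therefore has the vertex property if and only if it is convexifiable. If it is not convexifiable, then:*

*(a) there is a nondegenerate compact interval $T$ such that every open interval contained in $T$ is exactly the set of infeasible parameters in $T$ for some plant;*

*(b) for plants using a suitable fixed finite list of constraints and ranges, the existence of a solution is NP-hard to decide, and (2) is $\Pi_2^p$-hard.*

*Proof.* Fix a type. A *direction* is a value $a$ together with a sign. For a rule $k(x,y)$, its *displacement* at radius $r$ in that direction is $|k(a,a\pm r)-a|$. This is nondecreasing in $r$. Its *ratio* is the displacement divided by $r$, and is at most one. All terms $o(1)$ below refer to $r\to0$ and are uniform over rules.

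*Step 1: Transport.* For small $r$, choose $r'$ with $u(a+r,a'-r')=u(a,a')$. Then $r'\to0$ with $r$, locally uniformly in $a$. Let $\delta$ and $\delta'$ be the displacements at $(a,+)$ and $(a',-)$ for these radii. Since $k$ preserves sublevel sets,

$$u(a+\delta,a'-\delta')\le u(a,a'). \tag{15}$$

Hence $\delta>0$ implies $\delta'>0$. The function $v$ similarly leads from negative directions to positive ones. In at most two steps, a positive displacement at a small radius is transported to any other direction, again at a small radius.

Suppose $u$ is differentiable at $(a,a')$ with nonzero partial derivatives, and let $\kappa=\partial_1u/\partial_2u$. Then $r'=(\kappa+o(1))r$, and (15) shows that the new ratio is at least $1-o(1)$ times the old. At the same point of differentiability, transport from $(a',+)$ to $(a,-)$ has radius factor $1/\kappa$. The same statements hold for $v$.

Choose $a_1,\dots,a_5$ such that $u$ and $v$ are differentiable with nonzero partial derivatives at all $(a_i,a_j)$ with $i<j$, and the same holds for $w$ at $P_0=(a_1,a_2,a_3)$. Transport connects the ten directions at these points, with radius factors between fixed positive bounds.

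For $i\le3$, a circuit through $a_i,a_4,a_5$ reverses a direction at $a_i$. The two ways around have reciprocal limiting radius factors. So a direction can be reversed with radius factor at most $1+o(1)$.

*Step 2: Contraction.* At $a_i$, for $i\le3$, measure lengths after multiplication by $|\partial_iw(P_0)|$. Call the direction that increases $w$ *upward*.

An upward move $t$ in one coordinate is compensated by downward moves $(\tfrac12+o(1))t$ in the other two. Apply $k$ to $P_0$ and the moved point. The two downward displacements sum to at least $1-o(1)$ times the upward one. So one downward ratio is at least $1-o(1)$ times the upward ratio. Reverse that direction by Step 1.

Below a fixed radius, this round multiplies the radius by at most $2/3$ and loses only a factor $1-o(1)$ in the ratio. It can be repeated indefinitely. In particular, a positive displacement at one sufficiently small radius gives positive displacements at all small radii, in all ten directions.

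*Step 3: No short OR gates.* Let $h$ satisfy (4), and put $k(x,y)=h(x,y,y)$. Let $M(r)$ be the supremum of its ratios over the ten directions and all radii at most $r$.

Start from one such ratio $\rho>0$. Transport it to an upward direction and perform $N$ contraction rounds. Then transport it to the upward directions at both $a_1$ and $a_2$. The resulting radii satisfy $\min(t_1,t_2)\ge c\max(t_1,t_2)$ for a fixed $c>0$.

For $j=1,2$, obtain $P_j$ from $P_0$ by moving coordinate $j$ up by $t_j$ and coordinate 3 down by $t_3$. Choose $t_3=(1+o(1))\max(t_1,t_2)$ so that $w(P_j)\le w(P_0)$ for both $j$.

By (4), the three displacements of $h(P_0,P_1,P_2)$ are those of $k$ at radii $t_1,t_2,t_3$. This point also satisfies $w\le w(P_0)$. The third ratio is therefore at least

$$(1-o(1))\,\rho\,\frac{t_1+t_2}{t_3}\ge(1-o(1))(1+c)\rho.$$

Fix $N$ large enough that the final radius is at most $r$. For small $r$, independently of $h$, we obtain $M(r)\ge(1+c/2)M(r)$. Hence $M(r)=0$. By transport, every value has a neighborhood without OR gates.

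*Step 4: No short AND gates.* Suppose $h$ satisfies (3) at a pair sufficiently close to a given value. By Steps 1 and 2, the rule $h(x,y,y)$ has positive upward displacement at $a_3$ at every small radius.

The rules $h(x,y,x)$ and $h(x,x,y)$ have zero displacement at $a_1$ and $a_2$ at all sufficiently small radii. Otherwise, transport back to $a$ and monotonicity would contradict (3).

For $j=1,2$, obtain $P_j$ from $P_0$ by moving coordinate $j$ slightly down and coordinate 3 up. Use the same upward move in both, small enough that $w(P_j)\le w(P_0)$. Then $h(P_0,P_1,P_2)$ differs from $P_0$ only by a positive upward move in coordinate 3. This violates $w\le w(P_0)$.

Thus there are no gate points, and Theorem 1 gives the equivalence.

*Step 5: Failure of the vertex property.* If all one-variable projections of plants were intervals, moving one parameter at a time would prove the vertex property. So some such projection has a gap. After restricting its range, we obtain a plant in which a variable $y$ takes exactly two values $a<b$. Copies of this plant serve as Boolean variables.

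On these values, suitable sublevel sets of $u$ and $v$ exclude only $(b,b)$ and only $(a,a)$, respectively. Together they express negation. A sublevel set of $w$ excludes exactly one corner of $\{a,b\}^3$. Every three-literal clause can therefore be expressed, which proves NP-hardness.

Choose $T$ so short that

$$\max_Tu(\cdot,a)<\min_Tu(\cdot,b),\qquad \max_Tv(\cdot,b)<\min_Tv(\cdot,a).$$

For $\alpha\le\beta$ in $T$, impose

$$u(\theta,y)\le u(\alpha,b),\qquad v(\theta,y)\le v(\beta,a). \tag{16}$$

For $\theta\in T$, this permits $y=b$ exactly when $\theta\le\alpha$, and $y=a$ exactly when $\theta\ge\beta$. The infeasible set is $(\alpha,\beta)$, which proves (a).

Now take $\alpha=\beta$ in the interior of $T$. Every $\theta\in T$ permits a value of $y$, and the two endpoints force opposite values. Attach such a parameter to each universal variable of a $\forall\exists$ 3-CNF formula. Condition (2) on the resulting box holds exactly when the formula is true. That problem is $\Pi_2^p$-complete (Stockmeyer, 1976), which proves (b). QED.

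## Discussion

The two theorems characterize convexifiability without reference to coordinates: *a library is convexifiable if and only if it is contained in a library that has the vertex property and no gate points.* One direction is Theorem 1. For the other, take all constraints that are convex in the given scales. In those scales this library has linear trade-offs, so Theorem 2 excludes gate points.

No regularity of the scale beyond continuity can be promised. For any scale $s$, the library of all $s$-convex constraints contains $2s(z)=s(x)+s(y)$, and this determines $s$ up to an affine map.

The results have three limits. They concern guarantees for every interconnection, so an individual nonconvex flowsheet may still pass the vertex test. They treat scalar variables, and do not cover models in which only whole vector streams may be connected. Finally, Theorem 1 is an existence result: it neither computes the scales nor classifies libraries at their gate points.

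## Example 1

Consider the library of all constraints on positive variables that are preserved by the logarithmic mean

$$g(x,y)=\frac{y-x}{\ln y-\ln x},$$

familiar from heat exchanger design. A compact subset of the line closed under this mean is an interval, so the library has the vertex property.

The mean lies between the geometric and arithmetic means. Thus $(0,\infty)$ is a single chart, and no singular part arises. With $m=(x+y)/2$,

$$g(x,y)=m-\frac{(y-x)^2}{12m}+o\bigl((y-x)^2\bigr).$$

Hence $\Gamma(x)=-2/(3x)$, and (10) gives $s(x)=x^{1/3}$. By the proof of Theorem 1, every constraint in this library is convex in the cube roots of its variables.

## Example 2

Consider all closed constraints that remain satisfied when any variable is increased. Every one-variable projection of a plant is an interval, so the vertex property holds. The library contains the constraint "$x\ge1$ or $y\ge1$", which is not convex in any scales. The maximum is a rule satisfying (4), and every value is a gate point. The exception in Theorem 1 is therefore needed.

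## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal L$, $R$, $S$ | Library, constraint, solution set |
| $\theta$, $T$ | Uncertain parameters and their box |
| $g$, $g_n$ | Symmetric rule and its composition along a binary tree |
| $I_f(B)$ | Influence of the arguments $B$ on the rule $f$ |
| $m_\sigma$ | Midpoint in the scale $\sigma$ |
| $[\sigma]$ | The measure $d\log\sigma'$ |
| $\bar s$, $s$ | Auxiliary and final scales, (8) and (10) |
| $\Gamma$ | Density of the absolutely continuous part of $[s]$ |
| $u$, $v$, $w$ | Trade-off functions |
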